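# Affinity-Only Reachability in Serverless Function Scheduling Is PSPACE-Complete under a Near-Logarithmic Capacity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language aAPP lets users of a serverless platform constrain the placement of functions through affinity and anti-affinity. De Palma et al. proved that reachability in aAPP is PSPACE-complete, by a reduction that uses both kinds of constraint. A recent reduction from pebbling gives PSPACE-hardness with affinity alone, but it relies on an exactly tuned worker capacity.

We show that affinity alone keeps the problem hard even when the capacity is known only up to an unbounded factor. For scripts with $n$ functions, it is PSPACE-complete to distinguish reachability with capacity $\kappa$ from unreachability with capacity $\Omega(\log n/\log\log n)\cdot\kappa$. This holds under polynomial-time reductions, with one worker, unit-size functions, and at most two affine tags per policy. Our scripts use alternative blocks and cyclic affinities. Two tags are necessary unless P = PSPACE: with at most one affine tag per block, and functions of positive size, reachability is decidable in polynomial time. The same results hold for co-occurrence.

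## 1 Introduction

In Functions-as-a-Service (FaaS), a platform decides which of its workers runs each invocation of a stateless function. The language APP [5] gives developers control over this decision. Its extension aAPP [4] adds *affinity* constraints, which require certain functions to be running on the chosen worker, and *anti-affinity* constraints, which forbid them. Two verification problems then arise. *Reachability* asks whether a function can ever run on a given worker, and *co-occurrence* asks whether two functions can ever run there together.

The main theorem of De Palma, Giallorenzo, Mauro, Trentin and Zavattaro [4, Theorem 3] states that reachability is PSPACE-complete. For the *positively-polarised* fragment, which has no anti-affinity, they prove NP-hardness. Giallorenzo, Mauro and Zavattaro [7] have since proved PSPACE-completeness of the affinity-only problem for Kubernetes. Their reduction from black pebbling carries over directly to aAPP.

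Without anti-affinity, hardness depends on the scarcity of resources. If a worker can hold one instance of every function and no other load limit applies, nothing ever needs to be removed, and forward chaining decides reachability. The reduction of [7] separates capacity $\kappa$ from capacity $\kappa+1$, and known results on pebbling [3, 6] widen this to additive gaps. They leave open whether verification becomes easier for an analyser that may misjudge the capacity by a factor of two, or of a thousand.

*Contributions.* We prove that the problem remains PSPACE-complete for every constant factor, and indeed for a factor $\Omega(\log n/\log\log n)$, where $n$ is the number of functions (Theorem 2). The hard instances have one initially empty worker, unit-size functions, no anti-affinity, and at most two affine tags in each policy.

After recalling aAPP (Sec. 2), we show that one affine tag per block gives polynomial-time problems when functions have positive size (Sec. 3). We then build the gap in an abstract model and encode that model in aAPP (Sec. 4). The main theorem follows in Sec. 5, together with its version for co-occurrence and NP-hardness for a polynomial factor. The proofs do not use the PCP theorem.

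## 2 aAPP Language

We follow the semantics of [4, Appendix A]. A *registry* gives each function a tag and an occupancy, which we take to be a positive integer. A *configuration* gives each of finitely many workers a capacity and a multiset of running function instances, its *content*.

A *script* assigns to each tag a *policy*, which is a list of *blocks*. A `followup` clause determines whether the default blocks are appended to this list, and we assume that this has been resolved. A block contains a list of workers, a strategy, invalidation conditions, affine tags, and anti-affine tags. Invalidation conditions are upper bounds on the resources used or on the number of instances.

A worker is *valid* for a function $f$ under a block if:

- it has room for $f$ and respects the bounds of the block;
- it hosts an instance carrying each affine tag;
- it hosts no instance carrying an anti-affine tag.

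To schedule $f$, the platform takes the first block of its policy that lists a valid worker. It starts $f$ on the first such worker or on an arbitrary one, depending on the strategy. If there is no such block, the configuration is unchanged.

Any function may be invoked at any time, and any running instance may terminate at any time. Constraints are checked only when an instance starts.

## 3 Reachability and Co-Occurrence with One Affine Tag

**Definition 1 (Reachability and co-occurrence [4]).** Given a script, a registry, an initial configuration and a worker $w$, Reach asks whether $w$ hosts a given function $f$ in some reachable configuration. CoOccur asks whether $w$ hosts two given functions $f$ and $g$ in some reachable configuration.

Call $f$ *admissible* on a multiset $\alpha$ if some block of its policy lists $w$ and, when $w$ has content $\alpha$, makes $w$ valid for $f$. The next lemma extends the saturation argument of [4, Lemma 1] to all of aAPP.

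**Lemma 1.** The reachable contents of $w$ are exactly those obtained from its initial content by repeatedly removing an instance or adding an admissible one.

*Proof.* Every transition that changes $w$ has one of these forms, and removals are always possible. Suppose that $f$ is admissible on the current content of $w$, and invoke $f$ repeatedly. While $w$ is unchanged it remains valid, so every invocation succeeds. Each invocation placed elsewhere uses up some of the finite capacity of the other workers. Hence one is eventually placed on $w$. ∎

**Theorem 1.** If occupancies are positive and every block has at most one affine tag, then Reach and CoOccur are decidable in polynomial time. Workers, anti-affinities and invalidation conditions are unrestricted.

*Proof.* Form a graph whose vertices are the multisets of at most two functions. Draw an edge from $\beta$ to $\nu$ if $\nu\subseteq\beta+f$ for some $f$ admissible on $\beta$. The initial vertices are those contained in the initial content of $w$. We claim that a vertex is reachable in this graph if and only if it is contained in a reachable content of $w$. Both problems then reduce to graph search.

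The forward implication follows from Lemma 1. For the converse we use induction on executions, where only additions need an argument. Suppose that $f$ is added to a content $\alpha$ through some block, and let $\nu\subseteq\alpha+f$ be a vertex not contained in $\alpha$. Then $\nu=\nu'+f$ with $\nu'\subseteq\alpha$ and $|\nu'|\le1$.

If the block has an affine tag that is missing from $\nu'$, add to $\nu'$ one instance of $\alpha$ carrying it. This gives a vertex $\beta$ with $\nu'\subseteq\beta\subseteq\alpha$, which is reachable by induction. All conditions of the block other than affinity are preserved by removing instances. So $f$ is admissible on $\beta$, and there is an edge from $\beta$ to $\nu$. ∎

## 4 Guarded Systems and Their Encoding in aAPP

Our lower bounds concern the following small part of positively-polarised aAPP.

**Definition 2 (Elementary scripts).** An *elementary script* runs on one initially empty worker. Every function has occupancy 1 and its own tag. There are no anti-affinities and no `invalidate` clauses, and every `followup` is `fail`. Each policy is either one block with at most two affine tags, or two blocks with one affine tag each.

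For such a script $p$, let $\mathrm{cap}(p,f)$ be the least capacity with which $f$ is reachable, or $\infty$ if there is none. Reach holds exactly when the capacity is at least $\mathrm{cap}(p,f)$.

We first create the gap in a model that allows more general conditions for starting a function.

**Definition 3 (Guarded systems).** A *guarded system* $\mathcal S$ consists of a finite set $F$ of *facts*, a fact $\mathit{goal}\in F$, and a monotone predicate $\varphi_y$ on subsets of $F$ for each $y\in F$, called its *guard*. A *run* is a finite sequence of subsets of $F$ with
$$X_0=\emptyset,\qquad X_{\tau+1}\subseteq X_\tau\cup\{y:\varphi_y(X_\tau)\}.$$
Its *width* is $\max_\tau|X_\tau|$, and it is *successful* if some $X_\tau$ contains $\mathit{goal}$. We write $\mathrm{wd}(\mathcal S)$ for the least width of a successful run, or $\infty$ if there is none.

A *CNF presentation* of $\mathcal S$ gives for each $y$ a CNF formula $\psi_y$, whose variables include one variable $u_x$ for each $x\in F$. The guard $\varphi_y(X)$ holds if and only if $\psi_y$ has a satisfying assignment with $\{x:u_x=1\}\subseteq X$.

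Throughout, intervals of times consist of integers, and $[k]=\{1,\dots,k\}$.

### 4.1 A Gap for the Width

We reduce from the following problem, Orbit. Given a circuit computing $\mathrm{nx}:\{0,1\}^m\to\{0,1\}^m$, decide whether iterating it from $0^m$ ever gives $\mathit{acc}=1^m$. This is PSPACE-complete, since $\mathrm{nx}$ can be the transition function of a deterministic polynomial-space machine.

A guarded system can simulate this iteration by holding the $k$ letters of a codeword for the current state. A slightly wider run can cheat, by saving letters of different states until they spell a state that is never reached. We therefore make each step of the iteration call the entire iteration again, down to depth $r$. An honest run packs its whole call stack into $k$ facts. A cheating run will have to hold $r$ almost disjoint, unfinished forgeries at once.

**Lemma 2.** Given an instance of Orbit and an integer $r\ge2$, one can construct an integer $k$ and a CNF presentation of a guarded system $\mathcal S$ such that:

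- if the instance is positive, then $\mathrm{wd}(\mathcal S)\le k$;
- if it is negative, then $\mathrm{wd}(\mathcal S)\ge rk/4$.

The running time and $k$ are polynomial in the size of the instance and in $(16r)^r$.

*Proof.* **The code.** We use a standard concatenated code (compare [2]). Let $2^b$ be the least power of two that is at least $8r$. Let $\mathbb K$ be the smallest field of characteristic two with at least $8rm$ elements. Put $k=|\mathbb K|^2$ and identify $[k]$ with $\mathbb K^2$.

For $j=(z,z')$ and $c\in\{0,1\}^m$, let $E_j(c)$ be the first $b$ coordinates of $z'\sum_i c_iz^{i-1}$ in a fixed basis over $\mathbb F_2$. The polynomials of two distinct strings agree on at most a $1/(8r)$ fraction of the points $z$. At any other $z$, the letters agree for a $2^{-b}$ fraction of the points $z'$.

Add a new state $\star$, with $\mathrm{nx}(\star)=0^m$ and $E_j(\star)=\star$ for all $j$. The alphabet now has at most $16r$ letters, and any two distinct states $c,c'$ satisfy
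$$|\{j:E_j(c)=E_j(c')\}|\le \frac{k}{4r}.\tag{1}$$

**The system.** The facts are $\mathit{goal}$ and the pairs $(j,v)$, where $j\in[k]$ and $v$ is a word of between $1$ and $r$ letters. A *stack* is a sequence $\sigma=c_1\cdots c_d$ of states, with $1\le d\le r$. Put
$$E_j(\sigma)=E_j(c_1)\cdots E_j(c_d),\qquad S(\sigma)=\{(j,E_j(\sigma)):j\in[k]\}.$$
We use the following rules, where $\pi$ is a possibly empty sequence of states and $c\ne\mathit{acc}$.

| Rule | Premise | Conclusion | Condition |
|---|---|---|---|
| init | $\emptyset$ | $S(\star)$ | |
| call | $S(\pi c)$ | $S(\pi c\,\star)$ | $\pi c$ has length less than $r$ |
| return | $S(\pi c\,\mathit{acc})$ | $S(\pi\,\mathrm{nx}(c))$ | $\pi c$ has length less than $r$ |
| step | $S(\pi c)$ | $S(\pi\,\mathrm{nx}(c))$ | $\pi c$ has length $r$ |
| end | $S(\mathit{acc})$ | $\{\mathit{goal}\}$ | |

The guard $\varphi_y(X)$ holds if some rule has its premise contained in $X$ and has $y$ in its conclusion.

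There are at most $1+kr(16r)^r$ facts. A rule is specified by its name and at most one stack, from which its premise and conclusion are computable in polynomial time. The usual translation of circuits into CNF therefore gives a CNF presentation within the stated time.

**Positive instances.** For every $\pi$ of length less than $r$, a sequence of rules leads from $S(\pi\,\star)$ to $S(\pi\,\mathit{acc})$, each conclusion being the next premise. For length $r-1$ we use step rules. For a shorter $\pi$ we advance the last state by a call, the sequence for the longer prefix, and a return. Taking $\pi$ empty and adding init and end gives a successful run of width $k$.

**Negative instances.** Call a state *spurious* if it is not in the orbit of $\star$. Then $\mathit{acc}$ is spurious and $\star$ is not. Moreover, if $\mathrm{nx}(c)$ is spurious, so is $c$. Suppose for a contradiction that some successful run has width less than $rk/4$.

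Position $j$ is *covered* for a stack $\sigma$ at time $\tau$ if $X_\tau$ contains a fact $(j,v)$ such that $E_j(\sigma)$ is a prefix of $v$. The stack is *heavy* if at least $k/2$ positions are covered, and *full* if all are. Both properties pass to nonempty prefixes. Two stacks are *incomparable* if neither is a prefix of the other.

*Claim A. At no time are $r$ pairwise incomparable stacks heavy.*

Each of these stacks has at least $k/2$ covering facts. Two of them differ in some entry, so by (1) they share at most $k/(4r)$ covering facts. Together they would need at least $rk/2-\binom r2k/(4r)\ge rk/4$ facts. This proves the claim.

A stack $\pi c$ with $c\ne\mathit{acc}$ *fires* at time $\tau$ if the premise of its return or step rule is contained in $X_\tau$. Its *successor* is $\pi\,\mathrm{nx}(c)$. A firing stack is full. By Claim A, fewer than $r$ stacks of any given length fire at any one time.

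*Claim B. Let $\sigma$ have length $d$ and last entry different from $\star$. Suppose that $j$ is covered for $\sigma$ at time $\tau+1$ but not at time $\tau$. Then some stack of length $d$ fires at time $\tau$ and has a successor $\sigma'$ with $E_j(\sigma')=E_j(\sigma)$.*

The new covering fact is $(j,E_j(\sigma'))$, where $S(\sigma')$ is the conclusion of a rule whose premise lies in $X_\tau$. The length of $\sigma'$ is at least $d$. If it were greater, the stack in the premise would have the same first $d$ entries as $\sigma'$, and $j$ would already be covered. Hence $E_j(\sigma')=E_j(\sigma)$. This word does not end in $\star$, which excludes init and call and proves the claim.

*Claim C. Let $\pi$ have length $d-1$, where $1\le d\le r$. Suppose that no stack $\pi c$ is heavy at time $a$, and that $\pi\,\mathit{acc}$ is full at a time $b>a$. Then there are a stack $\sigma$ of length $d$ and an interval $J\subseteq[a,b]$ such that:*

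1. *$\sigma$ is full at some time in $[a,b]$;*
2. *$\sigma$ is heavy but not full throughout $J$;*
3. *at least $r$ distinct stacks of length $d$ fire during $J$.*

Let $b'$ be the first time in $[a,b]$ at which some stack $\sigma=\pi c$ with $c$ spurious is full. Let $a'\in[a,b')$ be the last earlier time at which $\sigma$ is not heavy. No stack with successor $\sigma$ fires during $[a,b')$, because it would be a full stack $\pi c'$ with $c'$ spurious.

More than $k/2$ positions become covered for $\sigma$ between $a'$ and $b'$. By Claim B, each is accounted for by a stack of length $d$ that fires during $[a',b')$. The successor of such a stack differs from $\sigma$. By (1), the stack accounts for at most $k/(4r)$ positions, however often it fires. So more than $2r$ distinct stacks of length $d$ fire during $[a',b')$. Fewer than $r$ fire at time $a'$, and hence $J=(a',b')$ proves the claim.

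We now construct pairwise incomparable stacks $\sigma_1,\dots,\sigma_r$ and intervals $J_1\supseteq\dots\supseteq J_r$. Each $\sigma_d$ will have length $d$ and satisfy items 2 and 3 on $J_d$.

Since the run is successful, the stack $\mathit{acc}$ is full at some time. Claim C, with $\pi$ empty and $a=0$, gives $\sigma_1$ and $J_1$.

Suppose that the construction has reached $d<r$, and let $a$ be the first time in $J_d$. At least $r$ distinct stacks of length $d$ fire during $J_d$. By Claim A one of them, $\pi$, is not heavy at time $a$, and so none of its extensions is. It fires at some later time $b\in J_d$, and then $\pi\,\mathit{acc}$ is full. Claim C gives $\sigma_{d+1}$ and $J_{d+1}\subseteq J_d$.

By item 1, $\sigma_{d+1}$ is full at some time in $J_d$. None of $\sigma_1,\dots,\sigma_d$ is full at that time, so none is a prefix of $\sigma_{d+1}$. As they are shorter, they are all incomparable with it.

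The interval $J_r$ is nonempty by item 3, and all of $\sigma_1,\dots,\sigma_r$ are heavy throughout it. This contradicts Claim A. ∎

### 4.2 From CNF Guards to Monotone Circuits

Affinity can test only for presence. We cannot let a script guess an assignment bit by bit, because with spare capacity it could hold both values of every bit. Instead, we let it guess hash values of the prefixes of the assignment. A monotone circuit can extract one consistent assignment from these, even when it is given many more values than necessary.

**Lemma 3.** Let the guard $\varphi$ be presented by a CNF $\psi$ with $s$ variables. Let $L\ge1$ be an integer, let $q>4L^2s^2$ be prime, and call the elements of $M=[s]\times\mathbb F_q\times\mathbb F_q$ *hints*. In time polynomial in $|\psi|$ and $q$, one can construct a monotone circuit $D(X,Y)$, with inputs $X\subseteq F$ and $Y\subseteq M$, such that:

- (a) if $\varphi(X)$ holds, then $D(X,Y)$ holds for some $Y$ with $|Y|=sq$;
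- (b) if $D(X,Y)$ holds and $|Y|\le Lq/2$, then $\varphi(X)$ holds.

*Proof.* For $z\in\mathbb F_q$, define a hash of binary strings by $h_z(\varepsilon)=0$ and $h_z(ub)=z\,h_z(u)+b$. Two distinct strings of the same length, at most $s$, collide for fewer than $s$ points $z$.

Put $\Lambda_0=\{(z,0,z',0):z,z'\in\mathbb F_q\}$. For $i=1,\dots,s$, the circuit computes
$$\begin{aligned}
\Lambda'_i&=\{(z,\,za+b,\,z',\,z'a'+b):(z,a,z',a')\in\Lambda_{i-1},\ b\in\{0,1\}\},\\
R_i&=\{(z,a):\forall z'\,\exists a'\ \ (i,z',a')\in Y\text{ and }(z,a,z',a')\in\Lambda'_i\},\\
\Lambda_i&=\{(z,a,z',a')\in\Lambda'_i:(z,a)\in R_i\}.
\end{aligned}$$
A *$(z,a)$-path* is a string $u\in\{0,1\}^s$ such that $h_z(u)=a$ and $(z,h_z(u_1\cdots u_i))\in R_i$ for all $i\in[s]$. The circuit accepts if for every $z$ there is an $a$ such that:

1. a $(z,a)$-path exists;
2. every clause of $\psi$ has a literal satisfied by some $(z,a)$-path;
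3. for every $x\in F$, either $x\in X$ or some $(z,a)$-path has $u_x=0$.

The existence of a $(z,a)$-path, with or without one prescribed bit, is reachability in a layered graph with $q$ vertices per layer. The available vertices are given by the sets $R_i$. Thus the whole computation has a monotone circuit of polynomial size.

For (a), take an assignment $u$ witnessing $\varphi(X)$, and let $Y$ consist of all hints $(i,z,h_z(u_1\cdots u_i))$. By induction on $i$, the prefix $v$ of length $i$ satisfies $(z,h_z(v))\in R_i$ and $(z,h_z(v),z',h_{z'}(v))\in\Lambda_i$ for all $z,z'$. So $u$ is a $(z,h_z(u))$-path for every $z$, and the circuit accepts.

For (b), we construct sets $P_i\subseteq\{0,1\}^i$ with $|P_i|\le L$, and increasing sets $B_i\subseteq\mathbb F_q$ with $|B_i|\le2L^2si$. We maintain the following invariant:
$$z,z'\notin B_i\text{ and }(z,a,z',a')\in\Lambda_i\ \Longrightarrow\ (a,a')=(h_z(u),h_{z'}(u))\text{ for some }u\in P_i.\tag{2}$$

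Start with $P_0=\{\varepsilon\}$ and $B_0=\emptyset$. For $i\ge1$, let $Q_i$ consist of the at most $2L$ one-bit extensions of strings in $P_{i-1}$. Obtain $B_i$ from $B_{i-1}$ by adding every $z$ for which $h_z$ is not injective on $Q_i$. This adds at most $2L^2s$ points. By the invariant for $i-1$, implication (2) holds with $\Lambda'_i$ and $Q_i$ in place of $\Lambda_i$ and $P_i$.

More than $q/2$ points lie outside $B_i$, and $|Y|\le Lq/2$. So for some $z^*\notin B_i$, the set $Y$ has at most $L$ hints of the form $(i,z^*,\cdot)$. Put
$$P_i=\{u\in Q_i:(i,z^*,h_{z^*}(u))\in Y\}.$$
Injectivity gives $|P_i|\le L$. Taking $z'=z^*$ in the definition of $R_i$ gives
$$z\notin B_i\text{ and }(z,a)\in R_i\ \Longrightarrow\ a\in h_z(P_i).\tag{3}$$
Now consider a tuple as in (2). It comes from some $u\in Q_i$, and $h_z(u)\in h_z(P_i)$ by (3). Injectivity gives $u\in P_i$, which establishes (2).

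Finally, fix $z\notin B_s$ and take the value $a$ from the acceptance condition. By induction, the length-$i$ prefix of any $(z,a)$-path lies in $P_i$: it lies in $Q_i$, and then (3) and injectivity apply. Since $h_z$ is injective on $P_s$, there is exactly one $(z,a)$-path. By conditions 2 and 3, this path witnesses $\varphi(X)$. ∎

### 4.3 From Monotone Circuits to Scripts

Our circuits consist of inputs, constants, and binary AND and OR gates. To evaluate a circuit, we may place a pebble on a true input or true constant, on an AND gate with both predecessors pebbled, or on an OR gate with a pebbled predecessor. Pebbles may be removed freely. The circuit has *cost at most $e$* if, on every accepted input, its output can be pebbled using at most $e$ pebbles at a time.

Gates translate directly into policies. However, a script could then satisfy a guard using inputs that are present at different times. We prevent this by making the inputs pass through many successive copies of the guard.

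**Lemma 4.** Let the guards of $\mathcal S$ be given by monotone circuits of cost at most $e$, and let $H\ge1$ be given in unary. In polynomial time one can construct an elementary script $p$ and a function $f$ such that:

- (a) $\mathrm{cap}(p,f)\le3\,\mathrm{wd}(\mathcal S)+e+1$;
- (b) if $\mathrm{cap}(p,f)<H$, then $\mathrm{wd}(\mathcal S)\le2\,\mathrm{cap}(p,f)$.

*Proof.* Every fact is a function, and $f=\mathit{goal}$. In addition, each fact $y$ has a *corridor* of functions, divided into *zones* $1,\dots,H$. Zone $t$ contains a *copy* $x^{y,t}$ of each fact $x$, and one function for each node of the circuit for $\varphi_y$. We write $o^{y,t}$ for the function of its output node. The policies are as follows.

- The node for input $x$ is affine with $x^{y,t}$.
- A true constant has no affinity, and a false constant is affine with itself.
- An AND gate has one block, affine with both predecessors. An OR gate has one block for each predecessor.
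- The copy $x^{y,1}$ is affine with $x$. The copy $x^{y,t+1}$ is affine with both $x^{y,t}$ and $o^{y,t}$.
- The function $y$ is affine with $o^{y,H}$.

For (a), we simulate a successful run of width $k$. Suppose that the worker hosts $X_\tau$, and treat the facts $y\in X_{\tau+1}\setminus X_\tau$ in turn. Start the copies of $X_\tau$ in zone 1 of the corridor of $y$. In each zone, evaluate the circuit, replace the copies one by one with those of the next zone, and clear the zone. In the last zone, start $y$ instead of making further copies. When all new facts are present, remove those outside $X_{\tau+1}$. The worker never holds more than $2k$ facts, $k+1$ copies and $e$ nodes.

For (b), fix an execution that reaches $f$ with capacity $\kappa<H$. Let $A_y(\tau)$ be the set of facts that have a copy in the corridor of $y$ at time $\tau$. Say that $y$ is *armed* at time $\tau$ if, for some $a<\tau$, the guard $\varphi_y(A_y(a))$ holds and the corridor is nonempty throughout $(a,\tau]$.

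*Claim. If $o^{y,H}$ is present at time $\tau$, then $y$ is armed at time $\tau$.*

Suppose not, and let $a_0<\tau$ be the last earlier time at which the corridor is empty. Then $\varphi_y(A_y(a))$ fails for every $a\in[a_0,\tau)$. Call a triple $(a,b,x)$, with $a_0\le a<b\le\tau$, a *$t$-crossing* if:

- $x\notin A_y(a)$, and $x^{y,t}$ is present at time $b$;
- each of the zones $t,\dots,H$ is nonempty throughout $(a,b]$.

We use the following observation.

(†) Let $a_0\le a<b\le\tau$. Suppose that zone $t$ is empty at time $a$, that $o^{y,t}$ is present at time $b$, and that all later zones are nonempty throughout $(a,b]$. Then a $t$-crossing exists.

To prove (†), increase $a$ to the last time before $b$ at which zone $t$ is empty. Let $B$ be the set of facts whose copy in zone $t$ is present at some time in $(a,b]$. Every node of this zone that is present during $(a,b]$ was started in that interval. By induction on the circuit, each such node is true on input $B$. Hence $\varphi_y(B)$ holds. Since $\varphi_y(A_y(a))$ fails, monotonicity gives some $x\in B\setminus A_y(a)$. Ending the interval at a time when $x^{y,t}$ is present yields a $t$-crossing.

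Applying (†) to $a_0$ and $\tau$ gives an $H$-crossing. Now let $(a,b,x)$ be a $(t+1)$-crossing. The copy $x^{y,t+1}$ is started between $a$ and $b$, so both $x^{y,t}$ and $o^{y,t}$ are present at some time $b'\in[a,b)$. We have $b'>a$, because $x\notin A_y(a)$. If zone $t$ is nonempty throughout $(a,b']$, then $(a,b',x)$ is a $t$-crossing. Otherwise it is empty at some time in $(a,b')$, and (†) gives a $t$-crossing.

By downward induction there is a 1-crossing. At its final time all $H$ zones are nonempty. This contradicts $\kappa<H$ and proves the claim.

Let $X_\tau$ be the set of facts that, at time $\tau$, are present, have a copy in some corridor, or are armed. Each instance accounts for at most one fact of the first two kinds, and armed facts have disjoint nonempty corridors. Thus $|X_\tau|\le2\kappa$. Also, $X_0=\emptyset$ and some $X_\tau$ contains $\mathit{goal}$.

It remains to check that these sets form a run. If a copy of $x$ is started in the step from $\tau$ to $\tau+1$, its policy gives $x\in X_\tau$. If a fact $y$ is started, the claim gives $y\in X_\tau$. If $y$ is armed at time $\tau+1$ but not at time $\tau$, the witnessing time must be $a=\tau$. Then $\varphi_y(A_y(\tau))$ holds, and hence so does $\varphi_y(X_\tau)$. ∎

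Together, the last two lemmas preserve a gap up to a constant factor.

**Lemma 5.** Given a CNF presentation of $\mathcal S$ and positive integers $k,G$ in unary, one can construct in polynomial time an elementary script $p$, a function $f$ and an integer $\kappa\ge2$ such that:

- (a) if $\mathrm{wd}(\mathcal S)\le k$, then $\mathrm{cap}(p,f)\le\kappa$;
- (b) if $\mathrm{cap}(p,f)\le G\kappa$, then $\mathrm{wd}(\mathcal S)\le24Gk$.

*Proof.* Pad the formulas so that each has $s$ variables. Put $L=48Gs$, and let $q$ be the least prime above $4L^2s^2$. Lemma 3 gives circuits $D_y$ over a common set of hints. Let $\Gamma\ge2$ bound their numbers of nodes, and put $N=ksq\Gamma$.

Define a system $\mathcal S'$ whose facts are *replicas*. There are $N/k$ replicas of each fact of $\mathcal S$, and $N/(sq)$ replicas of each hint. A fact or hint is *complete* when all its replicas are present. Replicas of hints have the guard "true". Each replica of $y$ has the guard $D_y(X,Y)$, where $X$ and $Y$ are the sets of complete facts and complete hints. The goal is one fixed replica of $\mathit{goal}$.

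We implement these guards by replacing each input of $D_y$ with a chain of AND gates over its replicas. A chain can be evaluated with three pebbles, so the guards have cost at most $\Gamma+3$. Put $\kappa=12N$, and apply Lemma 4 to $\mathcal S'$ with $H=G\kappa+1$. All these quantities are polynomially bounded.

For (a), we simulate a run of $\mathcal S$ of width at most $k$. For each new fact in a step, add the replicas of the $sq$ hints from Lemma 3(a), add the replicas of the fact, and remove the hints. At the end of the step, remove the replicas of the discarded facts. Old facts, new facts and hints each use at most $N$ replicas. So $\mathrm{wd}(\mathcal S')\le3N$, and
$$\mathrm{cap}(p,f)\le9N+\Gamma+4\le12N.$$

For (b), Lemma 4(b) gives a successful run of $\mathcal S'$ of width at most $24GN$. Its sets $X_\tau$ and $Y_\tau$ of complete facts and hints satisfy
$$|X_\tau|\le24Gk,\qquad |Y_\tau|\le24Gsq=Lq/2.$$
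Whenever a replica of $y$ is added in the step after time $\tau$, the guard $D_y(X_\tau,Y_\tau)$ holds, and Lemma 3(b) gives $\varphi_y(X_\tau)$. Hence the sets $X_\tau$ form a run of $\mathcal S$. Stop this run just before the goal replica first appears, and append $\{\mathit{goal}\}$. The result is successful and has width at most $24Gk$. ∎

## 5 Reachability and Co-Occurrence in Positively-Polarised aAPP

We can now prove the main result.

**Theorem 2.** There is a constant $\gamma>0$ for which the following promise problem is PSPACE-complete under polynomial-time many-one reductions. Given an elementary script with $n$ functions, a function $f$ and an integer $\kappa$, distinguish between these cases:

- Reach holds for $f$ when the worker has capacity $\kappa$;
- Reach fails for $f$ even when the worker has capacity $\left\lceil\gamma\,\dfrac{\log n}{\log\log n}\right\rceil\cdot\kappa$.

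*Proof.* Membership follows from the upper bound for Reach [4, Theorem 3].

For hardness, take an instance of Orbit of length $\ell\ge16$, and put
$$G=\lceil\log\ell/\log\log\ell\rceil,\qquad r=100G.$$
Then $r\log(16r)=O(\log\ell)$, so $(16r)^r$ is polynomial in $\ell$. Lemma 2 therefore produces $\mathcal S$ and $k$ in polynomial time, and Lemma 5 then produces $p$, $f$ and $\kappa$.

If the instance is positive, then $\mathrm{wd}(\mathcal S)\le k$, so $\mathrm{cap}(p,f)\le\kappa$. If it is negative, then $\mathrm{wd}(\mathcal S)\ge rk/4=25Gk$, so $\mathrm{cap}(p,f)>G\kappa$. Finally $n\le\ell^{O(1)}$, and hence $G\ge\gamma\log n/\log\log n$ for an absolute constant $\gamma>0$. ∎

**Corollary 1.** Theorem 2 also holds for CoOccur.

*Proof.* Add a function $g$ with no affinity. Once $f$ is present, we can remove everything else and start $g$. So for every capacity of at least 2, the functions $f$ and $g$ can co-occur exactly when $f$ is reachable. Membership is [4, Corollary 1]. ∎

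If we ask only for NP-hardness, the same encoding gives a larger gap.

**Corollary 2.** There is a constant $\delta>0$ such that, for elementary scripts with $n$ functions, it is NP-hard to distinguish $\mathrm{cap}(p,f)\le\kappa$ from $\mathrm{cap}(p,f)>n^\delta\kappa$. The same gap holds for co-occurrence.

*Proof.* Given a CNF $\psi$ of length $\ell\ge2$, take the system whose only fact is $\mathit{goal}$. Present its guard by $\psi\wedge\neg u_{\mathit{goal}}$, where $u_{\mathit{goal}}$ is a new variable. The system has width 1 if $\psi$ is satisfiable, and $\infty$ otherwise. Apply Lemma 5 with $k=1$ and $G=\ell$, and note that $n\le\ell^{O(1)}$. Co-occurrence follows as in Corollary 1. ∎

## 6 Related Work and Discussion

The closest works are [4] and [7]. The planning reduction of [4] is unaffected by extra capacity, but it uses anti-affinity to keep contradictory conditions apart. The observation that affinity and capacity alone give PSPACE-hardness is due to [7]. Our contribution is the unbounded multiplicative gap in that setting. Theorem 1 extends the tractability of affinity-free scripts [4] to one affine tag per block, although its running time is polynomial rather than linear.

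An elementary script can be read as a pebble game on an AND/OR graph. Lingas [12] introduced AND/OR pebbling and proved it PSPACE-complete, and Gilbert, Lengauer and Tarjan [8] proved the same for standard pebbling of acyclic graphs. For the standard game, Chan et al. [3] proved PSPACE-hardness within every additive constant, and Demaine and Liu [6] within an additive $n^{1/3-\epsilon}$. Chan et al. also record a reduction from hitting set that makes AND/OR pebbling hard to approximate within a logarithmic factor. That reduction gives NP-hardness only. Our scripts use both OR nodes and cycles, so we claim nothing about the standard game.

Several ideas in the proofs have precedents:

- Encoding the states of a polynomial-space computation by an error-correcting code underlies the inapproximability results for reconfiguration of Hirahara and Ohsaka [9] and of Karthik and Manurangsi [11]. For set cover reconfiguration, the optimal hardness factor is $2-o(1)$ [10]. In our setting, nesting the computation is what makes the gap unbounded.
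- Holding one unfinished object at each depth is familiar from the pebbling lower bound for trees [14].
- Marx [13] uses hashing inside a monotone circuit to isolate a small solution from a larger one, for the minimum satisfying assignment problem of Alekhnovich et al. [1]. Lemma 3 is in this spirit, with hashes applied to successive prefixes.

Theorem 2 has a consequence for verification that NP-hardness would not give. Consider the elementary scripts in which $f$ is reachable with capacity $\kappa$. Unless NP = PSPACE, no sound system of polynomial-size, efficiently checkable certificates can show for all of them that $f$ is reachable even with the larger capacity of Theorem 2. The statement is asymptotic: our reduction has a large polynomial overhead, and the constants $\gamma$ and $\delta$ are small.

## 7 Conclusion and Future Work

Reachability and co-occurrence in aAPP remain PSPACE-complete when anti-affinity is removed, policies mention at most two tags, and the capacity is known only up to a near-logarithmic factor. The table collects the bounds, for positive occupancies.

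| Scripts | Capacity gap | Complexity | Source |
|---|---|---|---|
| Full aAPP | exact | PSPACE-complete | [4] |
| Affinity only | exact | PSPACE-complete | reduction of [7] |
| At most one affine tag per block | exact | in P | Theorem 1 |
| Elementary | factor $\lceil\gamma\log n/\log\log n\rceil$ | PSPACE-complete | Theorem 2 |
| Elementary | factor $n^\delta$ | NP-hard | Corollary 2 |

Our construction spends $\Theta(\log r)$ bits of each fact on each of its $r$ levels, which is why it stops at $\log n/\log\log n$. We do not know whether PSPACE-hardness extends to a logarithmic or a polynomial factor. We also leave open whether Theorem 2 holds when every policy has a single block.
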